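# Tight Interference Bounds for the Minimum Power Cover Problem with Submodular Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the minimum power cover problem with submodular penalty (SPMPC), a sensor of radius $r$ consumes power $r^\alpha$, where $\alpha\ge1$, and uncovered users incur a monotone submodular penalty. We ask how many sensors of a cheap solution must reach a common point, and call this number the interference. In every fixed dimension $d\ge2$, we prove that every optimal solution has interference $O(\alpha^{(d-1)/2})$, and that any solution can be brought within this bound in polynomial time at no extra cost. For $1\le K\le2^\alpha$, the least interference that can be guaranteed at $K$ times the optimal cost is $\Theta\big((\alpha/\ln 2K)^{(d-1)/2}\big)$. In the plane, the worst-case interference of an optimal solution is therefore $\Theta(\sqrt\alpha)$. The proof includes a sharp covering theorem that bounds the overlap of balls after they are enlarged.

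**Keywords:** power cover; interference; covering lemma; submodular function; primal dual

## 1. Introduction

The minimum power cover problem asks for radii at given sensors such that the resulting balls cover given users and the sum of the $\alpha$-th powers of the radii is smallest. Charikar and Panigrahy [1] introduced the primal dual approach to such problems. Lev-Tov and Peleg [2] and Bilò et al. [3] gave approximation schemes in Euclidean settings, and Bandyapadhyay and Varadarajan [4] gave a quasi-polynomial scheme in general metrics. These schemes use exchange arguments to limit the number of large balls that an optimal solution places in one region.

For submodular penalties, Liu et al. [5] obtained the ratio $3^\alpha+1$, and for linear penalties they gave a polynomial time approximation scheme (PTAS). Dai et al. [6] proposed relaxed independent sets, which accept more overlap between disks in return for less enlargement. Dai [7] used them to state an $O(\alpha)$ ratio for the planar SPMPC problem.

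In [7], overlap is only a device of the analysis. In a network it is interference, which has been studied as an objective of its own [8,9]. This suggests a question that we have not found in the literature: *how much interference is forced by saving power?*

A related question arose in analysis. Chanillo and Muckenhoupt [10] showed that every finite family of balls in $\mathbb R^d$ has a subfamily of bounded overlap whose $(1+\varepsilon)$-enlargements cover the union. After work of Lu [11], Han and Lu [12] obtained overlap $O(\varepsilon^{-d/2}\log(1/\varepsilon))$ and conjectured $O(\varepsilon^{-(d-1)/2})$. Mukherjee [13] recently proved this conjecture.

That estimate does not answer our question, for two reasons. It concerns the balls before enlargement, whereas the enlarged balls are the ones that transmit. It also diverges as $\varepsilon\to0$, so it gives no bound at the optimal cost. We prove the following for every fixed $d\ge2$.

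- Every optimal solution has interference $O(\alpha^{(d-1)/2})$, and any solution can be given this property at no extra cost (Theorem 1).
- The estimate conjectured in [12] holds even for the enlarged balls, in the form $(C/\varepsilon)^{(d-1)/2}$ for $0<\varepsilon\le1$, with $C$ independent of $d$ (Theorem 2).
- For $1\le K\le2^\alpha$, the worst-case interference needed at $K$ times the optimal cost is $\Theta((\alpha/\ln2K)^{(d-1)/2})$ (Theorem 3).
- The best ratio obtainable by pruning and enlarging the tight balls of [5,7] is $\Theta(\alpha^{(d-1)/2})$, which is $\Theta(\sqrt\alpha)$ in the plane (Theorem 4).

Section 2 fixes notation, and Section 3 reviews the algorithm of [7]. Sections 4 and 5 give the two algorithms behind the upper bounds. Section 6 proves that the bounds are tight, and Section 7 concludes.

## 2. Preliminary

An instance consists of a set $U$ of $n$ users and a set $S$ of $m$ sensors in $\mathbb R^d$, where $d\ge2$, an exponent $\alpha\ge1$, and a normalized monotone submodular function $\pi:2^U\to\mathbb R_+$ given by a value oracle. Users may share a location. We assume that no user lies at a sensor, since such a user is covered for free.

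Balls are closed and have positive radius. A ball $D_i$ has center $c_i$, radius $r_i$ and power $p(D_i)=r_i^\alpha$; the usual constant factor in the power is scaled to $1$. The ball $\lambda D$ is concentric with $D$ and has $\lambda$ times its radius. Arithmetic on distances and powers takes unit time.

A *solution* is a finite family $F$ of balls centered at sensors. Of two concentric balls, the smaller can always be dropped. Write $U(F)$ for the covered users and $p(F)$ for the total power. The cost of $F$ is
$$p(F)+\pi(U\setminus U(F)),$$
and $OPT$ is the least cost. The *interference* of a family $F$ is
$$\max_{x\in\mathbb R^d}\ |\{D\in F:x\in D\}|.$$
Let $N_d(\alpha,K)$ be the least $N$ such that every instance in $\mathbb R^d$ with exponent $\alpha$ has a solution of cost at most $K\cdot OPT$ and interference at most $N$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $d$.

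Let $\mathcal D$ be the set of at most $mn$ balls that are centered at a sensor and have a user on their boundary. The dual of the standard linear relaxation maximizes $y(U)=\sum_{u\in U}y_u$ subject to
$$y(U(D))\le p(D)\quad(D\in\mathcal D),\qquad y(T)\le\pi(T)\quad(T\subseteq U),\qquad y\ge0.\tag{1}$$
Every feasible $y$ has $y(U)\le OPT$. A ball or a user set is *tight* if its constraint holds with equality.

## 3. Overview of the Algorithm of [7]

The algorithms of [5,7] begin by raising the dual variables at a common rate. A user is frozen as soon as it belongs to a tight ball or a tight set.

**Lemma 1** ([5]; see also Lemmas 2 and 4 of [7]). *This stage takes polynomial time. It returns a feasible solution $y$ of (1), a family $\mathcal D^{tight}$ of tight balls and a tight set $R^{temp}$ such that $U=U(\mathcal D^{tight})\cup R^{temp}$.*

The algorithm of [7] then prunes $\mathcal D^{tight}$ to a $\rho$-relaxed independent set, where $\rho=2\sin(\pi/t)$. In such a set, two disks with a common user have centers more than $\rho$ times the larger radius apart. The remaining disks are enlarged by the factor $1+\rho$. The analysis relies on Lemma 1 of [7], which asserts that no user lies in more than $t-1$ of the remaining disks.

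That lemma is false for $t\ge7$. In this range $\rho<1$, so we can choose $\lambda>1/(1-\rho)$. Take any number of disks with center $(\lambda^k,0)$ and radius $\lambda^k$, for $k=1,2,\dots$. They all contain a user at the origin. They are also $\rho$-relaxed independent, because $\lambda^l-\lambda^k>\rho\lambda^l$ for $k<l$. The proof of the $O(\alpha)$ ratio is therefore incomplete, and we do not use it. Theorem 4 obtains a better ratio with a different pruning rule.

Overlap before enlargement also does not control interference afterwards. For $\lambda>1+2/\varepsilon$, the disks with center $((1+\varepsilon)\lambda^k,0)$ and radius $\lambda^k$ are pairwise disjoint, yet all their $(1+\varepsilon)$-enlargements contain the origin.

## 4. A Merging Algorithm

Let $F$ cover a set $X$ of users. A user of $X$ is *private* to $D\in F$ if $D$ is the only ball of $F$ containing it. We call $F$ a *stable cover* of $X$ if the following hold.

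**(S1)** Every ball has a private user on its boundary.

**(S2)** For every ordered pair of distinct balls $D_i,D_j$, some private user $q$ of $D_i$ satisfies $|q-c_j|^\alpha\ge r_i^\alpha+r_j^\alpha$.

Condition (S2) says that no power is saved by switching off $D_i$ and letting $D_j$ take over its private users.

**Algorithm 1: Merging**

*Input:* a solution $F$. *Output:* a stable cover of $X:=U(F)$.

1. Visit the balls of $F$ in turn. Delete the current ball if it has no private user. Otherwise, shrink it to its farthest private user.
2. If (S2) holds, output $F$.
3. Choose a pair $D_i,D_j$ that violates (S2). Enlarge $D_j$ just enough to contain the private users of $D_i$, delete $D_i$, and return to Step 1.

For a simple example, place sensors at $(0,0)$ and $(1,0)$, place users at $(-3,0)$ and $(4,0)$, and give both sensors radius $3$. For $\alpha=2$, the disks merge into one disk of radius $4$, since $16<9+9$. For $\alpha=3$, they are stable, since $64\ge27+27$.

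**Lemma 2.** *Algorithm 1 takes polynomial time and returns a stable cover that costs no more than its input. Every optimal solution is stable.*

**Proof.** Every change keeps $X$ covered and strictly decreases the power. By monotonicity, the penalty never exceeds its initial value. Hence no change applies to an optimal solution.

A private user of a ball stays private when other balls shrink or disappear, so (S1) holds after Step 1. Each execution of Step 3 deletes a ball, so the number of rounds is at most the initial number of balls plus one. $\square$

The next lemma gives each ball of a stable cover a region of its own. Han and Lu [12] pack midpoints between centers and auxiliary points, which leads to the exponent $d/2$. Stability lets us separate whole segments, and this saves one dimension.

**Lemma 3.** *There is a constant $\gamma_d>0$ such that, in every stable cover, the balls $D_i$ contain pairwise disjoint sets $E_i$ with*
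$$\operatorname{vol}(E_i)\ge\gamma_d\,\alpha^{-(d-1)/2}r_i^d.$$

**Proof.** The user in (S2) depends on $j$. We first replace it by a single point that works for all $j$.

Let $H_i$ be the convex hull of the private users of $D_i$. For each such user $q$, consider the convex set $\frac1{d+1}q+\frac d{d+1}H_i$. Any $d+1$ of these sets, with repetitions allowed, contain the average of the corresponding users. By Helly's theorem, all of them have a common point $\bar q_i\in H_i$.

Let $b_i$ be a private user on the boundary of $D_i$, and put
$$z_i=\tfrac34b_i+\tfrac14\bar q_i,\qquad v_i=z_i-c_i,\qquad\beta=\frac1{4(d+1)}.$$
Then $r_i/2\le|v_i|\le r_i$. Moreover, every affine function $\ell$ that is nonnegative on $H_i$ satisfies
$$\ell(z_i)\ge\beta\max_{H_i}\ell.\tag{2}$$

For $i\ne j$, the function
$$\ell_{ij}(z)=\big(|z-c_j|^2-r_j^2\big)+\big(r_i^2-|z-c_i|^2\big)$$
is affine. Both brackets are nonnegative at the private users of $D_i$, so $\ell_{ij}\ge0$ on $H_i$.

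Suppose that $r_i\ge r_j$. Put $\Delta=r_i^2-r_j^2$, $a=c_i-c_j$ and $M=\max_{H_i}\ell_{ij}$. By (S2),
$$M\ge(r_i^\alpha+r_j^\alpha)^{2/\alpha}-r_j^2\ge\max\{\Delta,\ r_j^2/\alpha\},$$
where we used $2^{2/\alpha}-1\ge1/\alpha$. Thus $r_i^2=\Delta+r_j^2\le2\alpha M$, and so $M\ge\Delta/2+r_i^2/(4\alpha)$. Expanding $\ell_{ij}(z_i)\ge\beta M$, which follows from (2), and $\ell_{ji}(z_j)\ge0$ gives
$$2v_i\cdot a\ge\frac{\beta r_i^2}{4\alpha}-\Big(1-\frac\beta2\Big)\Delta-|a|^2,\qquad-2v_j\cdot a\ge\Delta-|a|^2.\tag{3}$$

For each ball, define the segment
$$L_i=\Big\{c_i+tv_i:\ \tfrac12\big(1-\tfrac\beta2\big)\le t\le\tfrac12\Big\}.$$
Take $x=c_i+tv_i\in L_i$ and $x'=c_j+t'v_j\in L_j$. Then $t'\ge(1-\beta/2)t$ and $t\ge1/4$. By (3) and the inequality of arithmetic and geometric means,
$$\begin{aligned}
a\cdot(x-x')&\ge\Big(1-\frac{t+t'}2\Big)|a|^2+\frac\Delta2\Big(t'-\big(1-\tfrac\beta2\big)t\Big)+\frac{t\beta r_i^2}{8\alpha}\\
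&\ge\frac{|a|^2}2+\frac{\beta r_i^2}{32\alpha}\ \ge\ |a|\,\frac{r_i}4\sqrt{\beta/\alpha}.
\end{aligned}$$
By (S1), $a\ne0$. Hence $L_i$ and $L_j$ are at distance at least $\frac14\max\{r_i,r_j\}\sqrt{\beta/\alpha}$.

Let $E_i$ be the open neighborhood of $L_i$ of radius $\frac18r_i\sqrt{\beta/\alpha}$. These sets are pairwise disjoint, and $E_i\subseteq D_i$. Each $E_i$ contains a cylinder of that radius and of length at least $\beta r_i/8$, which gives the volume bound. $\square$

Lemma 3 controls balls of comparable size. We next show that only a bounded number of size classes can meet.

**Lemma 4.** *Let $D_0$ belong to a stable cover. For $h\ge0$, let $F_h$ consist of the balls of the cover that meet $D_0$ and have radius in $[16^hr_0,16^{h+1}r_0)$. At most $2\cdot10^d+1$ of the families $F_h$ are nonempty.*

**Proof.** Put the origin at $c_0$. A ball $D_i\in F_h$ with $h\ge1$ meets $D_0$, and by (S1) it does not contain $D_0$. Therefore
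$$r_i-r_0\le|c_i|\le r_i+r_0.$$
By (S2), $D_i$ has a private user $q$ with $|q|\ge r_i$. Also $|q|\le3r_i$. From $|q-c_i|\le r_i$ we get $2q\cdot c_i\ge|q|^2-2r_0r_i$, so
$$\frac q{|q|}\cdot\frac{c_i}{r_i}\ge\frac{|q|}{2r_i}-\frac{r_0}{|q|}\ge\frac7{16}.$$

Let $D_k$ be a ball of the cover that meets $D_0$ and has $r_k\ge16r_i$. Since $q\notin D_k$, we have $2q\cdot c_k\le|q|^2+3r_0r_k$, so
$$\frac q{|q|}\cdot\frac{c_k}{r_k}\le\frac{|q|}{2r_k}+\frac{3r_0}{2|q|}\le\frac3{16}.$$
Thus $|c_i/r_i-c_k/r_k|\ge1/4$.

Choose one ball from each nonempty $F_h$ with $h\ge1$ of a fixed parity. The corresponding points $c_i/r_i$ have norm at most $17/16$ and mutual distances at least $1/4$. Comparing volumes shows that there are at most $10^d$ of them. $\square$

**Theorem 1.** *For every $d\ge2$ there is a constant $C_d$ such that, for all $\alpha\ge1$, every stable cover in $\mathbb R^d$ can be partitioned into at most $C_d\alpha^{(d-1)/2}$ families of pairwise disjoint balls. In particular, every optimal solution has interference at most $C_d\alpha^{(d-1)/2}$, and any solution can be brought within this bound in polynomial time without increasing its cost.*

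**Proof.** Fix a ball $D_0$ of the cover and put $R=16^hr_0$. The balls of $F_h$ have radius at least $R$ and lie within distance $33R$ of $c_0$. By Lemma 3, $|F_h|=O(\alpha^{(d-1)/2})$. By Lemma 4, $D_0$ therefore meets $O(\alpha^{(d-1)/2})$ balls of radius at least $r_0$.

Coloring the balls greedily in order of decreasing radius gives the partition. The remaining claims follow from Lemma 2. $\square$

Algorithm 1 never uncovers a user of $X$ and never opens a new sensor. Theorem 1 therefore also applies to arbitrary monotone penalties, to partial cover, and under a limit on the number of active sensors. For example, the planar PTAS of [5] for linear penalties can be made to have interference $O(\sqrt\alpha)$, whatever its accuracy.

## 5. An Improved Pruning Algorithm

We now spend additional power to reduce the interference further. The *depth* of a point $z$ in a ball $D_i$ is
$$g_i(z)=1-\frac{|z-c_i|^2}{r_i^2}.$$
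It is nonnegative exactly when $z\in D_i$.

**Algorithm 2: Pruning**

*Input:* a finite family $\mathcal B$ of balls, a subset $X$ of their union, and $0<\varepsilon\le1$.

1. Enlarge every ball of $\mathcal B$ by the factor $1+\varepsilon$.
2. Assign each $x\in X$ to an enlarged ball $D(x)$ in which its depth is greatest.
3. While some point of $X$ lies in no selected ball, choose such a point $x$ with the radius of $D(x)$ largest, and select $D(x)$.
4. Output the selected balls.

No ball is selected twice, so the algorithm terminates. It takes polynomial time when $X$ is finite.

Let $D_1,D_2,\dots$ be the selected enlarged balls, in order. Let $q_i$ be the point that caused the selection of $D_i$, and put $\delta_i=g_i(q_i)$. Then $\delta_i\ge1-(1+\varepsilon)^{-2}\ge\varepsilon/2$. For $i<j$, the construction gives
$$r_i\ge r_j,\qquad g_i(q_j)<0,\qquad g_j(q_i)\le\delta_i.\tag{4}$$

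We will map the selected balls through a given point to well separated points on or near the unit sphere. This follows the spirit of Dudley's approximation of convex bodies [14] and Minty's parametrization of monotone sets [15]. The next lemma supplies a map that treats all radii at once.

**Lemma 5.** *For $k=1,2$, let $\phi_k(z)=\nu_k\cdot z-\mu_k|z|^2$, where $|\nu_k|=1$ and $\mu_k>0$, and let $q_k\ne0$ satisfy $\phi_k(q_k)\ge0$. Put*
$$\hat q_k=\frac{q_k}{|q_k|},\qquad e_k=\frac{\phi_k(q_k)}{|q_k|},\qquad A_k=\mu_k|q_k|,\qquad w_k=\frac{\hat q_k+\nu_k}{|\hat q_k+\nu_k|}.$$
*Then $A_k\le1$. If real numbers $f_1,f_2$ satisfy $\phi_2(q_1)\le f_1|q_1|$ and $\phi_1(q_2)\le f_2|q_2|$, then*
$$5|w_1-w_2|^2\ge(e_1+e_2-f_1-f_2)A_2-(f_1-f_2)^2.$$

**Proof.** Put $\sigma_k=\nu_k\cdot\hat q_k=e_k+A_k$. Then $0<A_k\le\sigma_k\le1$, so $w_k$ is defined. Let $\omega=|w_1-w_2|$, $x_1=\nu_2\cdot\hat q_1$ and $x_2=\nu_1\cdot\hat q_2$. We claim that
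$$x_1+x_2\ge\sigma_1+\sigma_2-\omega^2,\qquad|x_1-x_2|\le2\omega.\tag{5}$$

Let $P_k=\hat q_k+\nu_k$ and $Q_k=\hat q_k-\nu_k$. Since $|P_k|^2+|Q_k|^2=4$ and $|P_k|\ge|Q_k|$, we have
$$\big||P_1|-|P_2|\big|\le\big||Q_1|-|Q_2|\big|\le|Q_1-Q_2|.$$
Consequently,
$$|P_1-P_2|^2=(|P_1|-|P_2|)^2+|P_1||P_2|\,\omega^2\le|Q_1-Q_2|^2+4\omega^2.$$
The identity $|P_1-P_2|^2-|Q_1-Q_2|^2=4(\sigma_1+\sigma_2-x_1-x_2)$ now gives the first part of (5).

Next, $\nu_k=2(w_k\cdot\hat q_k)w_k-\hat q_k$. Hence
$$x_2-x_1=2\,\hat q_1^{\top}\big(w_1w_1^{\top}-w_2w_2^{\top}\big)\hat q_2.$$
The operator norm of this matrix is the sine of the angle between $w_1$ and $w_2$, which is at most $\omega$. This proves (5).

Put $\Gamma=e_1+e_2-f_1-f_2$. If $\Gamma\le\omega^2$, the lemma is immediate, so assume $\Gamma>\omega^2$. Let $X_k=x_k-f_k$. The hypotheses and (5) give
$$X_1\le\mu_2|q_1|,\qquad X_2\le\mu_1|q_2|,\qquad X_1+X_2\ge A_1+A_2+\Gamma-\omega^2>0.$$
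Either both $X_k$ are positive or $X_1X_2\le0$. In both cases $4X_1X_2\le4A_1A_2\le(A_1+A_2)^2$. Therefore
$$(X_1-X_2)^2=(X_1+X_2)^2-4X_1X_2\ge2A_2(\Gamma-\omega^2).$$
By (5), the left side is at most $8\omega^2+2(f_1-f_2)^2$. Since $A_2\le1$, the lemma follows. $\square$

**Lemma 6.** *There is an absolute constant $C_0$ such that, for $0<\delta\le1$, every point lies in at most $(C_0/\delta)^{(d-1)/2}$ selected balls with $\delta\le\delta_i<2\delta$.*

**Proof.** Take the point as the origin, and consider only the balls in question. Put $b_i=g_i(0)\in[0,1]$ and $a_i=|q_i|$.

We use one packing estimate. By comparing volumes, a set with mutual distances at least $2\theta$ in the shell $1-\tau\le|v|\le1$ has at most
$$d\,(2+\tau/\theta)(1+1/\theta)^{d-1}\tag{6}$$
points. For $\theta=\sqrt\delta/160$, $\tau=40\delta$ and $d\ge2$, this is at most $(C_1/\delta)^{(d-1)/2}$ with $C_1$ absolute. We divide the balls into three types and bound each type by (6).

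*Type I: $b_i\le40\delta$ and $a_i\le20\sqrt\delta\,r_i$.*

The points $v_i=c_i/r_i$ satisfy $|v_i|^2=1-b_i$, so they lie in the shell. Let $i<j$ be of this type and put $x=q_j/r_j$. The convex set $D_i$ contains $0$ but not $q_j$. Since $r_i\ge r_j$, it does not contain $r_ix$ either. Thus
$$b_i+2x\cdot v_i-|x|^2=g_i(r_ix)<0,\qquad b_j+2x\cdot v_j-|x|^2=g_j(q_j)\ge\delta.$$
Subtracting gives $\delta<|b_i-b_j|+40\sqrt\delta\,|v_i-v_j|$. Split the balls into $80$ groups in which the values $b_i$ differ by at most $\delta/2$. Within a group, $|v_i-v_j|>\sqrt\delta/80$, so (6) bounds its size.

For the other two types, we will have $q_i\ne0$, and we will choose a level $\lambda_i<1$ with $0\le\lambda_i\le\min\{b_i,\delta_i\}$. Define
$$h_i(z)=g_i(z)-\lambda_i-(b_i-\lambda_i)\frac{|z-q_i|^2}{a_i^2}.$$
Since $h_i(0)=0$, we can write
$$h_i(z)=V_i\cdot z-k_i|z|^2,\qquad k_i=\frac1{r_i^2}+\frac{b_i-\lambda_i}{a_i^2}.$$
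The quantity $|\nabla h_i|^2+4k_ih_i$ equals $|V_i|^2$ everywhere. Evaluating it at $q_i$ shows that $\kappa_i=|V_i|$ satisfies
$$\kappa_i^2=\frac{4(1-\lambda_i)}{r_i^2}+\frac{4(b_i-\lambda_i)(\delta_i-\lambda_i)}{a_i^2}.\tag{7}$$
Put $\phi_i=h_i/\kappa_i$. In the notation of Lemma 5, each ball now has a unit vector $w_i$, and
$$e_i=\frac{\delta_i-\lambda_i}{\kappa_ia_i},\qquad A_i=\frac{k_ia_i}{\kappa_i}.$$
For two balls $i<j$ of the same type, we apply Lemma 5 with $(i,j)$ in place of $(1,2)$.

*Type II: $b_i\le40\delta$ and $a_i>20\sqrt\delta\,r_i$.*

Choose $\lambda_i=0$. By (7), $4\le\kappa_i^2r_i^2\le4(1+\delta/5)$, and hence $\kappa_i\le(1+\delta/10)\kappa_j$. By (4), $h_i(q_j)<0$ and $h_j(q_i)\le\delta_i$. We may therefore take
$$f_j=0,\qquad f_i=\frac{\delta_i}{\kappa_ja_i}\le\frac{\delta r_i}{a_i}\le\frac{\sqrt\delta}{20}.$$
Also,
$$e_i=\frac{f_i\kappa_j}{\kappa_i}\ge f_i-\frac\delta{200},\qquad e_jA_j=\frac{\delta_jk_j}{\kappa_j^2}\ge\frac\delta5.$$
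Lemma 5 gives
$$5|w_i-w_j|^2\ge\frac\delta5-\frac\delta{200}-\frac\delta{400}\ge\frac\delta{20}.$$

*Type III: $b_i>40\delta$.*

Here $q_i\ne0$ because $b_i>\delta_i$, and $\delta_i<1/20$ because $b_i\le1$. Choose $\lambda_i=\delta_i$. Then $e_i=e_j=0$ and $\kappa_i=2\sqrt{1-\delta_i}/r_i$, so $\kappa_j\ge0.9\kappa_i$.

Put $E=\delta_i/(\kappa_ja_j)$. By (4), $h_i(q_j)<-\delta_i$, so we may take $f_j=-0.9E$.

Next, $\delta_i-\delta_j\le\delta_i/2$ and $b_j-\delta_j\ge19\delta_i$. By (4),
$$h_j(q_i)\le\frac{\delta_i}2-19\delta_i\frac{|q_i-q_j|^2}{a_j^2}.$$
If $a_i\le\frac34a_j$, this is negative. Otherwise, $\phi_j(q_i)\le\frac12Ea_j\le\frac23Ea_i$. In both cases we may take $f_i=0.7E$.

Finally, $A_j\ge a_j/(\kappa_jr_j^2)+19E$. Lemma 5 gives
$$5|w_i-w_j|^2\ge0.2EA_j-(1.6E)^2\ge\frac{0.2\,\delta_i}{\kappa_j^2r_j^2}+(3.8-2.56)E^2\ge\frac\delta{20}.$$

Within each of Types II and III, the unit vectors $w_i$ thus have mutual distances at least $\sqrt\delta/10$, and (6) applies. The total number of balls is at most $82(C_1/\delta)^{(d-1)/2}$, so $C_0=82^2C_1$ suffices. $\square$

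**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $d\ge2$ and $0<\varepsilon\le1$, let $\mathcal B$ be a finite family of balls in $\mathbb R^d$, and let $X$ be any subset of their union. Algorithm 2 finds a subfamily $I\subseteq\mathcal B$ such that the enlarged balls $\{(1+\varepsilon)D:D\in I\}$ cover $X$ and have interference at most $(C/\varepsilon)^{(d-1)/2}$.*

**Proof.** The output covers $X$ by construction. Apply Lemma 6 with $\delta=2^{k-1}\varepsilon$ for each integer $k\ge0$ with $\delta\le1$. The interference is at most
$$(2C_0/\varepsilon)^{(d-1)/2}\sum_{k\ge0}2^{-k(d-1)/2}\le4\,(2C_0/\varepsilon)^{(d-1)/2}.$$
Thus $C=32C_0$ suffices. $\square$

## 6. The Trade-Off between Power and Interference

The lower bounds use the familiar configuration of unit balls through a common point. For $\eta>0$, let $\Sigma$ be a maximal subset of the unit sphere with mutual distances at least $\eta$, and put $k=|\Sigma|$.

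The balls of radius $\eta$ about $\Sigma$ cover the sphere. Each covers at most a fraction $\eta^{d-1}$ of its area, by the monotonicity of surface area for convex bodies. Hence
$$k\ge\eta^{-(d-1)},\qquad\text{and also}\qquad|2s'-s|^2=1+2|s-s'|^2\quad(s,s'\in\Sigma).\tag{8}$$
We call the points $2s$, for $s\in\Sigma$, the *outer users*.

Take $\eta^2=2\varepsilon$ and consider the unit balls centered in $\Sigma$. They all contain the origin, and by (8) each contains only one outer user even after enlargement by $1+\varepsilon$. Thus Theorem 2 is sharp up to the value of $C$.

**Lemma 7.** *Let $K\ge1$ and $\eta^2=4\ln(2\cdot3^dK)/\alpha$. A ball centered in $\Sigma$ that contains an outer user has radius at least $1$. If it contains $h\ge2$ outer users, its power is at least $2Kh$.*

**Proof.** The first claim follows from (8). For the second, let $s$ be the center, and let $\xi$ be the largest value of $|s-s'|$ over the outer users $2s'$ in the ball. Then $\eta\le\xi\le2$. With $\tau=\xi/\eta\ge1$, comparing volumes gives $h\le(1+2\tau)^d\le(3\tau)^d$.

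Since $\ln(1+2x)\ge x/2$ on $[0,4]$, the power is at least
$$(1+2\xi^2)^{\alpha/2}\ge\exp(\alpha\xi^2/4)=(2\cdot3^dK)^{\tau^2}\ge2K(3\tau)^d\ge2Kh.\qquad\square$$

**Theorem 3.** *For every fixed $d\ge2$, uniformly for $\alpha\ge1$ and $1\le K\le2^\alpha$,*
$$N_d(\alpha,K)=\Theta\left(\Big(\frac\alpha{\ln2K}\Big)^{(d-1)/2}\right).$$
*The lower bound holds already for linear penalties, and the interference occurs at a user.*

**Proof.** For $K\le2$, the upper bound follows from Theorem 1. For $K\ge2$, apply Theorem 2 to the balls and covered users of an optimal solution, with
$$\varepsilon=K^{1/\alpha}-1\in\Big[\frac{\ln2K}{2\alpha},\,1\Big].$$
The power grows by a factor of at most $K$, and the penalty does not increase.

For the lower bound, choose $\eta$ as in Lemma 7. Let the sensors be $\Sigma$, let the users be the outer users and the origin, and let $\pi(T)=2Kk|T|$. The unit balls show that $OPT\le k$. A solution of cost at most $K\cdot OPT$ therefore covers all users and has power at most $Kk$.

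By Lemma 7, the balls of this solution that contain two or more outer users cover at most $k/2$ outer users in total. Hence at least $k/2$ of its balls contain exactly one outer user. Each of these has radius at least $1$ and so contains the origin. By (8), the interference there is at least
$$\frac12\Big(\frac\alpha{4\ln(2\cdot3^dK)}\Big)^{(d-1)/2}.\qquad\square$$

We finally return to the algorithm of Section 3.

**Theorem 4.** *Running Algorithm 2 on $\mathcal D^{tight}$, with $X=U(\mathcal D^{tight})$ and $\varepsilon=1/\alpha$, gives a polynomial time $\big(e(C\alpha)^{(d-1)/2}+1\big)$-approximation for the SPMPC problem in $\mathbb R^d$. Conversely, for fixed $d\ge2$, every algorithm that runs the first stage and then uses only centers of balls in $\mathcal D^{tight}$, with arbitrary radii, has ratio $\Omega(\alpha^{(d-1)/2})$.*

**Proof.** Let $I$ be the selected tight balls, let $F$ be their enlargements, and put $N=(C\alpha)^{(d-1)/2}$. By Theorem 2,
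$$p(F)=(1+1/\alpha)^\alpha\sum_{D\in I}y(U(D))\le eN\,y(U)\le eN\cdot OPT.$$
By Lemma 1, the uncovered users lie in $R^{temp}$. Their penalty is thus at most $\pi(R^{temp})=y(R^{temp})\le OPT$.

For the converse, take the instance of Theorem 3 with $K=1$, but with $M$ users at the origin. Add a sensor at $(2+1/k)s$ for each $s\in\Sigma$. One unit ball and $k$ balls of radius $1/k$ cover all users, so $OPT\le2$.

In the first stage, the $k$ unit balls centered in $\Sigma$ become tight together at time $1/(M+1)$, unless another constraint becomes tight earlier. The other constraints are of three kinds.

- Any other ball of $\mathcal D$ that contains the origin has at most $M+k$ users, and its power exceeds $1$ by an amount independent of $M$.
- A ball of $\mathcal D$ that misses the origin has at most $k$ users and power at least $k^{-\alpha}$.
- No nonempty user set becomes tight before time $2k$.

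For large $M$, none of these is tight by time $1/(M+1)$, when all users are frozen. Thus $\mathcal D^{tight}$ consists exactly of the $k$ unit balls. A solution centered in $\Sigma$ either pays a penalty of at least $2k$ or, by Lemma 7, has power at least $k$. Its ratio is at least $k/2=\Omega(\alpha^{(d-1)/2})$. $\square$

The upper bound in Theorem 4 uses only the overlap before enlargement, so for fixed $d$ the existence of a suitable $I$ also follows from [13]. The theorem concerns the primal dual method only. In the plane, rejecting users by a threshold in the linear program and then applying the rounding of Chan et al. [16] gives a constant ratio. By Theorem 1, that ratio can be combined with interference $O(\sqrt\alpha)$. By Theorem 3, no algorithm with a constant ratio can guarantee interference of smaller order.

## 7. Conclusions

In each fixed dimension $d\ge2$, we determined up to constant factors the interference forced by every budget from $OPT$ to $2^\alpha\cdot OPT$. In the plane, an optimal solution can always be run on $O(\sqrt\alpha)$ channels with no two overlapping disks on the same channel, and a constant factor of extra cost does not reduce this order in the worst case. We did not optimize the constants, which are large. The exact worst-case interference for small exponents, such as $\alpha=2$, remains to be found.
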